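# Limits of Sample-Level Transfer: Lower Bounds for Pilot-Based Importance Weighting in Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample-level transfer learning (SL-TL) screens and reweights source observations so that they imitate the target quantile model. With oracle weights, a source distributed exactly as the target raises the effective sample size from $n_0$ to the order of $n_0+n_1$. Feasible weights use a target-only pilot estimate. We determine what this costs for such a source under a standard Gaussian design.

In high dimensions, with a lasso pilot and penalties above a large multiple of the noise level, the worst-case squared error is at least of the target-only order $s\log p/n_0$, however large $n_1$ is.

We then take the support as known and remove the penalties. We assume a fixed residual window, $s\to\infty$, $n_1/n_0\to\infty$ and $s^5(s+\log n_1)=o(n_0)$. With a fixed screening threshold, SL-TL is asymptotically equivalent to the target-only estimator. The best threshold gives effective sample size $\min\{n_0^{3/7}n_1^{4/7},\,sn_0\}$, and down-weighting the retained observations raises this to $\min\{n_0^{1/3}n_1^{2/3},\,sn_0\}$. When the source model is known, these two orders are optimal among all hard and all soft covariate screening rules, respectively.

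## 1 Introduction

A quantile regression coefficient with $s$ nonzero entries among $p$ can be estimated from $n_0$ observations with squared error of order $s\log p/n_0$ (Belloni and Chernozhukov, 2011). Transfer learning seeks to reduce this error with a larger source sample. The methods of Li et al. (2022) and Zhang and Zhu (2025) do so by pooling whole sources and correcting the pooled fit.

Zhao et al. (2026) instead give each source observation a weight built from one-dimensional residual densities. Xing et al. (2026) develop this idea for quantile regression under the name SL-TL. Their oracle estimator has squared error $s\log p/(n_0+\mathbb E n_{\mathcal I})$, where $n_{\mathcal I}$ counts the retained source observations. The oracle weights contain the target coefficient, so the feasible algorithm substitutes a pilot estimate. Their Theorem 5 then has an additional term $s\gamma_0^2$, where $\gamma_0\asymp s\sqrt{\log p/n_0}$ is the $\ell_1$ error of the pilot. Zhao et al. (2026) report a similar gap between their oracle and cross-fitted bounds.

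These are upper bounds, and they leave open whether the gap belongs to the method or to its analysis. Minimax lower bounds such as that of Li et al. (2022) cannot decide this for a source that matches the target, because pooling then attains the oracle rate. Chen and Feng (2026) exhibit a failure of reweighting in classification, but their source has the opposite Bayes rule to the target. We study a source with the same distribution as the target, and make three contributions.

1. We show that the feasible high-dimensional bound cannot be improved beyond the target-only rate, when the pilot is a lasso estimator and the penalties dominate the noise. The argument uses only convexity of the source loss and the size of its subgradient at the pilot.

2. With known support and slowly growing $s$, we derive the asymptotic error of the cross-fitted algorithm for every bounded screening threshold. For a fixed residual window, accuracy first increases and then decreases with the number of retained observations. The rate improves only if almost all of the source is discarded.

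3. In the same regime, and with the source model known, we prove lower bounds over arbitrary covariate screening rules. They match the errors of SL-TL with the best threshold and of a down-weighted version of it.

Section 2 defines the model and the estimators, and Section 3 states the results. The proofs are in the Supplementary Material.

We write $\|\cdot\|$ for the Euclidean norm, $\rho_\tau(u)=u\psi(u)$ for the check loss, and $\psi(u)=\tau-\mathbb 1\{u\le0\}$. The constants $c,C>0$ may change between occurrences. They do not depend on the sample sizes, the dimensions or the screening rule. Limits are taken as $n_0\to\infty$.

## 2 Methodology

### 2.1 Quantile regression model

The target and source samples have sizes $n_0=3n$ and $n_1=3m\ge n_0$. All observations are independent draws from

$$
Y=X^\top\beta+\varepsilon,\qquad X\sim N_p(0,I_p),\qquad \|\beta\|_0=s. \tag{2.1}
$$

The error is independent of $X$ and satisfies $\mathbb P(\varepsilon\le0)=\tau$. Its density $f$ is fixed and strictly positive, and has a bounded derivative. Put $f_0=f(0)$.

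### 2.2 Pilot-based sample-level estimators

Split each sample into three equal folds, indexed modulo 3. Rotation $j$ uses three initial estimates.

- The target pilot $\tilde\beta_j^{(0)}$ minimizes the average smoothed check loss on target folds $j+1$ and $j+2$, plus $\lambda_0\|\cdot\|_1$.
- The source pilot $\tilde\beta_j^{(1)}$ is computed in the same way from source fold $j+1$, with its own tuning parameters.
- The density estimate $\hat f_j$ is computed from the residuals of $\tilde\beta_j^{(1)}$ on source fold $j+2$.

The smoothed loss is $u\mapsto\mathbb E\rho_\tau(u+b\vartheta)$. Here $0\le b\le1$, and $\vartheta$ has a fixed kernel density with a finite first moment.

Let $\mathcal A=[-\tau A,(1-\tau)A]$ be the residual window, and let $g_\tau=\mathbb 1_{\mathcal A}/A$. Note that $\int_{\mathcal A}\psi=0$. Given a *screening rule* $a_j:\mathbb R^p\to[0,1]$, an observation in source fold $j$ receives the weight

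$$
\omega=a_j(X)\,\frac{g_\tau(Y-X^\top\tilde\beta_j^{(0)})}{\hat f_j(Y-X^\top\tilde\beta_j^{(1)})}. \tag{2.2}
$$

We call the rule *hard* if it takes values in $\{0,1\}$, and use *soft* for the general case.

Let $L_{0,j}$ be the sum of check losses on target fold $j$, and let $L_{1,j}$ be the weighted sum on source fold $j$. Define

$$
\hat\beta_j\in\arg\min_{z\in\mathbb R^p}\{L_{0,j}(z)+L_{1,j}(z)+\Lambda\|z\|_1\},\qquad
\hat\beta=(\hat\beta_1+\hat\beta_2+\hat\beta_3)/3. \tag{2.3}
$$

We consider two scenarios.

- **Scenario I: the source model is known.** The denominator of (2.2) is exactly $f(\varepsilon)$. The rule $a_j$ is arbitrary, and may depend on $\beta$, on $f$, and on target folds $j+1$ and $j+2$.

- **Scenario II: the source model is estimated.** The denominator is as written in (2.2), and
$$
a_j(x)=\alpha\,\mathbb 1\{|x^\top(\tilde\beta_j^{(1)}-\tilde\beta_j^{(0)})|\le M\},\qquad 0<\alpha\le1,\quad M>0.
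$$

Algorithm 1 of Xing et al. (2026) is Scenario II with $\alpha=1$, a spline estimate $\hat f_j$, and $\lambda=\Lambda/(n+m)$.

With an exact denominator, the weights give $Y-X^\top\tilde\beta_j^{(0)}$ the conditional density $g_\tau$. The reweighted source therefore follows a quantile model whose coefficient is the pilot. We examine whether the penalty or the screening rule can correct the pilot's error.

## 3 Theoretical Analysis

### 3.1 When the support is unknown

**Theorem 1.** Fix $\epsilon\in(0,1)$. There are constants $c,C>0$ with the following property. Suppose that $p\ge2$, $\lambda_0\ge C\sqrt{\log p/n_0}$ and $s\lambda_0^2\le c$, and that every nonzero entry of $\beta$ has magnitude at least $\lambda_0$.

With probability at least $1-\epsilon$, the following statements hold simultaneously for all $\Lambda$, all finite convex functions $L_{1,j}$ in (2.3), and all subgradients $G_j\in\partial L_{1,j}(\tilde\beta_j^{(0)})$.

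(i) If $\Lambda\ge C(n_0\lambda_0+\|G_j\|_\infty)$, then $\|\hat\beta_j-\beta\|^2\ge cs\lambda_0^2$.

(ii) If $\Lambda\ge C\{n_0\lambda_0+(s\lambda_0)^{-1}\|\beta\|_1\max_j\|G_j\|_\infty\}$, then $\|\hat\beta-\beta\|^2\ge cs\lambda_0^2$.

Theorem 1 allows any number of sources and any nonnegative weights. It is effective for (2.2) because these weights make $G_j$ as small as the source noise. To state this, take maxima over the source observations and put

$$
\Psi_n=\max_i\|X_i\|_\infty,\qquad
q_n=\max_j\Big\{\|\hat f_j-f\|_\infty+\max_i|X_i^\top(\tilde\beta_j^{(1)}-\beta)|\Big\}.
$$

**Corollary 1.** Assume the conditions of Theorem 1, with $\lambda_0$ a constant multiple of $\sqrt{\log p/n_0}$. Consider Scenario II with $A$ fixed, $M=O(1)$ and $q_n=o_p(1)$. Suppose that, for a sufficiently large constant $C'$,

$$
\Lambda\ge C'\Psi_n\big(\sqrt{n_1\log p}+n_1q_n\big). \tag{3.1}
$$

Then, with probability at least $1-2\epsilon-o(1)$, every $\hat\beta_j$ has squared error at least $cs\log p/n_0$. The same holds for $\hat\beta$ if the nonzero entries of $\beta$ have magnitudes in $[\lambda_0,2\lambda_0]$.

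The penalty in Theorem 5 of Xing et al. (2026), taken with large constants, satisfies (3.1). It still does so when the contribution of $\gamma_0$ is deleted from it. Thus no sharper analysis, at that penalty or any larger one, can give a worst-case improvement in rate over target-only estimation.

### 3.2 When the support is known

Theorem 1 exploits shrinkage bias. We now remove that obstacle by restricting all fits to the true support, so that $p=s$, and setting all penalties to zero. The results also apply after any selection step that finds the support with probability tending to one. Let $\hat\beta_{\mathrm T}$ be the quantile regression estimator on the full target sample.

**Assumption 1.** We have $s\to\infty$, $n_1/n_0\to\infty$, $A=O(1)$, $M=O(1)$ and
$$
s^5(s+\log n_1)=o(A^2n_0).
$$
The pilot bandwidths are $o(1/s)$, and $\max_j\|\hat f_j-f\|_\infty=o_p(1/s)$.

The last condition is mild. Given the source pilot, the residuals are independent with a Lipschitz density that lies within $C\|\tilde\beta_j^{(1)}-\beta\|$ of $f$. The usual sup-norm rate $(\log n_1/n_1)^{1/3}$ for such densities suffices.

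The size of the source enters through
$$
\kappa=\frac{n_1}{Af_0n_0}.
$$

**Theorem 2.** Under Assumption 1, every sequence of screening rules in Scenario I satisfies

$$
\liminf\mathbb P\Big\{\|\hat\beta-\beta\|^2\ge c\,\frac{1+s\kappa^{-2/3}}{n_0}\Big\}\ge c.
$$

For hard rules, the same holds with $\kappa^{-4/7}$ in place of $\kappa^{-2/3}$.

These rules may use the exact error of the pilot. We next show that the feasible rules of Scenario II attain both bounds when $A$ is fixed. For $Z\sim N(0,1)$, let $\pi_k(t)=\mathbb E[|Z|^k\mathbb 1\{|Z|\le t\}]$, and set

$$
\sigma^2=\frac{\tau(1-\tau)}{f_0^2},\qquad
\sigma_A^2=\frac1{Af_0}\int_{\mathcal A}\frac{\psi^2}{f},\qquad
t=M\sqrt{\frac{2n_0}{3\sigma^2s}},
$$

$$
J_\perp=\alpha\kappa\pi_0(t),\qquad J_\parallel=\alpha\kappa\pi_2(t).
$$

**Theorem 3.** Under Assumption 1, the estimator in Scenario II satisfies

$$
\|\hat\beta-\beta\|=\{1+o_p(1)\}\sqrt{s\mathcal R/n_0}+O_p\big(n_0^{-1/2}+\sqrt{s/n_1}\big),
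$$

where

$$
\mathcal R=\sigma^2\Big(\frac1{1+J_\perp}+\frac{J_\parallel}{1+J_\parallel}\Big)^2
+\alpha\sigma_A^2\frac{J_\perp}{(1+J_\perp)^2}. \tag{3.2}
$$

If $n_1/(sn_0)\to\infty$, then also $\liminf\mathbb P(\|\hat\beta-\beta\|^2\ge c/n_0)\ge c$. Both conclusions remain true if $(\tilde\beta_j^{(1)},\hat f_j)$ is replaced by $(\beta,f)$.

Say that an estimator has *effective sample size* $N$ if its squared error is $O_p(s/N)$ but not $o_p(s/N)$.

**Corollary 2.** Under Assumption 1 with $A$ fixed, the effective sample size in Scenario II is $\min\{n_0/\mathcal R,\,sn_0\}$. In particular:

(i) If $\alpha=1$ and $M$ is fixed, then $\|\hat\beta-\hat\beta_{\mathrm T}\|=o_p(\sqrt{s/n_0})$. Both estimators have squared error $\{1+o_p(1)\}\sigma^2s/n_0$.

(ii) If $\alpha=1$, the largest order of the effective sample size is $\min\{n_0^{3/7}n_1^{4/7},\,sn_0\}$. It is attained at $M\asymp\sqrt{s/n_0}\,(n_0/n_1)^{3/7}$.

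(iii) Over all $(\alpha,M)$, the largest order is $\min\{n_0^{1/3}n_1^{2/3},\,sn_0\}$. It is attained at $\alpha\asymp(n_0/n_1)^{1/3}$ and $M\asymp\alpha\sqrt{s/n_0}$.

Put $\theta=\min\{t,1\}$. A source observation is retained with probability of order $\theta$. Table 1 expresses the result in terms of $N_r=n_1\theta$.

**Table 1.** Effective sample size of feasible SL-TL under Assumption 1, with $\alpha=1$ and $A$ fixed. Every entry is capped at $sn_0$.

| Retained source observations | Effective sample size |
|---|---|
| $N_r\lesssim n_0$ | $n_0$ |
| $n_0\lesssim N_r\lesssim n_0^{3/7}n_1^{4/7}$ | $N_r$ |
| $n_0^{3/7}n_1^{4/7}\lesssim N_r\lesssim n_0^{1/3}n_1^{2/3}$ | $n_0^3n_1^4/N_r^6$ |
| $N_r\gtrsim n_0^{1/3}n_1^{2/3}$ | $n_0$ |

The table has a geometric explanation. The retained covariates lie in a slab perpendicular to the difference of the two pilots. Relative to the target loss, the source loss has curvature of order $\kappa\theta^3$ along this difference and $\kappa\theta$ in the other directions.

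A wide slab therefore pins the estimate to the target pilot. A suitably thin slab only holds it near the line through the two pilots, and the remaining target fold chooses a point on that line at cost $1/n_0$. In this regime the method resembles the combination of an unbiased and a possibly biased estimator studied by Green and Strawderman (1991).

**Remark 1.** The window $A$ is fixed in Corollary 2, as it is in the theory of Xing et al. (2026), and this restriction matters. Suppose that $s^{17/2}(s+\log n_1)=o(n_0)$, and take $A=s^{-7/4}$, $\alpha=1$ and $t\asymp\kappa^{-3/7}$. Theorem 3 then gives squared error $O_p(1/n_0+s/n_1)$. When $n_1\gg sn_0$, no window allowed by Assumption 1 removes the term $1/n_0$, so the pooled rate $s/n_1$ remains unattainable.

**Remark 2.** The results do not cover high-dimensional fits with penalties below the noise level, or target pilots that already use the source. Nor do they cover the second procedure of Zhao et al. (2026), whose selection window is centered at the source fit.

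## References

Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

Belloni, A. and Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. *The Annals of Statistics*, 39, 82–130.

Chen, A. and Feng, Y. (2026). Reweighting for transfer classification: Exact risk conversion and minimax adaptation. arXiv:2611.08876.

Green, E. J. and Strawderman, W. E. (1991). A James–Stein type estimator for combining unbiased and possibly biased estimators. *Journal of the American Statistical Association*, 86, 1001–1006.

He, X. and Shao, Q.-M. (2000). On parameters of increasing dimensions. *Journal of Multivariate Analysis*, 73, 120–135.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *The Annals of Statistics*, 26, 755–770.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

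Li, S., Cai, T. T., and Li, H. (2022). Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. *Journal of the Royal Statistical Society, Series B*, 84, 149–173.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory*, 7, 186–199.

Xing, X., Wang, Y., and Xu, W. (2026). Beyond source-level transfer: Sample-level learning for high-dimensional quantile regression. arXiv:2610.09722.

Zhang, Y. and Zhu, Z. (2025). Transfer learning for high-dimensional quantile regression via convolution smoothing. *Statistica Sinica*, 35, 939–958.

Zhao, J., Zheng, S., and Leng, C. (2026). Residual importance weighted transfer learning for high-dimensional linear regression. *Journal of the American Statistical Association*. arXiv:2311.07972.

---

# Supplementary Material

Section S1 treats the penalized estimator. Section S2 gives three auxiliary lemmas for the unpenalized estimator. Sections S3 and S4 use them to prove Theorems 2 and 3 and Corollary 2.

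## S1 Proofs of Theorem 1 and Corollary 1

### S1.1 Proof of Theorem 1

We show that the pilot has a smaller $\ell_1$ norm than $\beta$, and that the final estimator inherits this deficit. The first fact is a form of the familiar lasso bias; see Bellec (2018).

**Step 1: the target losses.** Let $\ell(\Delta)$ be any of the three averaged target pilot losses or the three functions $L_{0,j}/n$, evaluated at $\beta+\Delta$ and centered so that $\ell(0)=0$.

The second derivative of the expected scalar loss is the density of $\varepsilon+b\vartheta$. This density is bounded above, and is bounded below on $[-1,1]$. Since $\mathbb EX=0$ and $\mathbb E\ell$ is convex, there are $c_1>0$ and $c_2\ge1$ such that

$$
c_1\min\{\|\Delta\|^2,\|\Delta\|\}\le\mathbb E\ell(\Delta)\le c_2\|\Delta\|^2. \tag{S1.1}
$$

Put $C_1=2+1/c_1$, $R=C_1s\lambda_0$ and $\eta=1/(16c_2)$. Symmetrization and contraction (Ledoux and Talagrand, 1991) bound the expected supremum of $|\ell-\mathbb E\ell|$ over $\|\Delta\|_1\le R$ by $4R\sqrt{2\log(2p)/n}$. If the constant $C$ in the theorem is large, Markov's inequality shows that, with probability at least $1-\epsilon$, all six losses satisfy

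$$
\sup_{\|\Delta\|_1\le R}|\ell(\Delta)-\mathbb E\ell(\Delta)|\le\eta s\lambda_0^2. \tag{S1.2}
$$

The rest of the proof is deterministic on this event.

Let $Q(\Delta)=\ell(\Delta)+\lambda_0(\|\beta+\Delta\|_1-\|\beta\|_1)$. We have $\|\beta+\Delta\|_1-\|\beta\|_1\ge\|\Delta\|_1-2\sqrt s\|\Delta\|$, and we may assume $2\sqrt s\lambda_0\le c_1$. For $\|\Delta\|_1\le R$, it follows that

$$
Q(\Delta)\ge\lambda_0\|\Delta\|_1-(1/c_1+\eta)s\lambda_0^2.
$$

Thus $Q>0$ when $\|\Delta\|_1=R$, and by convexity also when $\|\Delta\|_1>R$. In particular,

$$
Q(\Delta)\ge-C_1s\lambda_0^2\quad\text{for all }\Delta. \tag{S1.3}
$$

**Step 2: the pilot.** Let $e=\tilde\beta_j^{(0)}-\beta$, and take $\ell$ to be the corresponding pilot loss. Since $Q(e)\le0$, we have $\|e\|_1\le R$. By (S1.1) and (S1.2),
$$
c_1\min\{\|e\|^2,\|e\|\}\le(C_1+1)s\lambda_0^2.
$$
As $s\lambda_0^2$ is small, this gives $\|e\|^2\le(C_1+1)s\lambda_0^2/c_1$.

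The vector $\Delta=-\lambda_0\operatorname{sign}(\beta)/(2c_2)$ changes no sign of $\beta$, so

$$
Q(e)\le Q(\Delta)\le\Big(\frac1{4c_2}+\eta-\frac1{2c_2}\Big)s\lambda_0^2=-3\eta s\lambda_0^2.
$$

Together with $\ell(e)\ge-\eta s\lambda_0^2$, this yields

$$
\|\tilde\beta_j^{(0)}\|_1\le\|\beta\|_1-2\eta s\lambda_0. \tag{S1.4}
$$

**Step 3: the final fit.** Now take $\ell$ from $L_{0,j}/n$. Write $\hat\Delta=\hat\beta_j-\beta$, $z=\|\hat\beta_j\|_1-\|\beta\|_1$ and $H_0=\operatorname{supp}(\beta)$. By (S1.1)–(S1.3), for a constant $C_2$ determined by $c_1$ and $c_2$,

$$
\ell(e)-\ell(\hat\Delta)\le C_2s\lambda_0^2+\lambda_0z.
$$

Convexity gives $L_{1,j}(\tilde\beta_j^{(0)})-L_{1,j}(\hat\beta_j)\le\|G_j\|_\infty\|\hat\Delta-e\|_1$. The triangle inequality gives

$$
\|\hat\Delta-e\|_1\le R+z+2\min\{\|\hat\Delta_{H_0}\|_1,\|\beta\|_1\}.
$$

Compare the objective (2.3) at $\hat\beta_j$ and at the pilot, and use (S1.4). We obtain

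$$
\begin{aligned}
(\Lambda-n\lambda_0-\|G_j\|_\infty)z\le{}&-2\eta\Lambda s\lambda_0+C_2ns\lambda_0^2\\
&+\|G_j\|_\infty\big(R+2\min\{\|\hat\Delta_{H_0}\|_1,\|\beta\|_1\}\big).
\end{aligned}\tag{S1.5}
$$

For (i), there is nothing to prove if $\|\hat\Delta_{H_0}\|_1\ge s\lambda_0$. Otherwise, for large $C$, the right side of (S1.5) is at most $-\eta\Lambda s\lambda_0$, and the coefficient of $z$ lies in $(0,\Lambda]$. Hence $z\le-\eta s\lambda_0$, and $\sqrt s\|\hat\Delta\|\ge-z\ge\eta s\lambda_0$.

For (ii), recall that $\|\beta\|_1\ge s\lambda_0$. Then (S1.5) gives $z\le-\eta s\lambda_0$ in all three rotations. Therefore $\|\hat\beta\|_1\le\|\beta\|_1-\eta s\lambda_0$, and the conclusion follows in the same way. ∎

### S1.2 Proof of Corollary 1

Let $r_i=Y_i-X_i^\top\tilde\beta_j^{(0)}$, and take $G_j=-\sum_i\omega_iX_i\psi(r_i)$. Whenever $\omega_i\ne0$, the argument of $\hat f_j$ in (2.2) has magnitude at most $A+M$. With probability tending to one, the weights are therefore nonnegative and bounded, and the ratio of $f(\varepsilon_i)$ to the denominator is $1+O(q_n)$.

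Condition on the initial estimates and the source covariates. Since $\int_{\mathcal A}\psi=0$, the conditional mean of $\omega_i\psi(r_i)$ is $O(q_n)$. Hoeffding's inequality and a union bound give

$$
\max_j\|G_j\|_\infty\le C\Psi_n\big(\sqrt{n_1\log p}+n_1q_n\big)
$$

with probability at least $1-\epsilon-o(1)$. Also $n_0\lambda_0\le C\Psi_n\sqrt{n_1\log p}$ with probability tending to one. Theorem 1 now applies. ∎

## S2 Auxiliary Lemmas

From now on, $p=s$, all penalties are zero, and Assumption 1 holds. Summing over target fold $j$, define

$$
\xi_j=\frac1{nf_0}\sum_iX_i\psi(\varepsilon_i),\qquad
\bar e_j=\frac{\xi_{j+1}+\xi_{j+2}}2,\qquad
\Xi=\xi_1+\xi_2+\xi_3.
$$

Given the errors, the $\xi_j$ are independent $N(0,\sigma_j^2I/n)$ vectors. Each $\sigma_j^2$ lies between two positive constants and converges to $\sigma^2$ in probability. Hence

$$
(n/s)\,\xi_j^\top\xi_k\xrightarrow{p}\sigma^2\mathbb 1\{j=k\}. \tag{S2.1}
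$$

We use the identity of Knight (1998):

$$
\rho_\tau(r-u)-\rho_\tau(r)=-u\psi(r)+K(r,u),\qquad
K(r,u)=\int_0^u\big(\mathbb 1\{r\le z\}-\mathbb 1\{r\le0\}\big)dz.
$$

The function $K$ is nonnegative and 1-Lipschitz in $u$. It vanishes when $|u|<|r|$, and $\int K(r,u)\,dr=u^2/2$.

Let $|\cdot|\ge\|\cdot\|$ be a Hilbert norm on $\mathbb R^s$, with dual norm $|\cdot|_*$. For independent triples $(X_i,r_i,\omega_i)$, symmetrization and contraction give

$$
\begin{aligned}
&\mathbb E\sup_{|h|\le R}\Big|\sum_i\big\{\omega_iK(r_i,X_i^\top h)-\mathbb E\,\omega_iK(r_i,X_i^\top h)\big\}\Big|\\
&\qquad\le4R\Big(\sum_i\mathbb E\big[\omega_i^2\,\mathbb 1\{|r_i|\le R\|X_i\|\}\,|X_i|_*^2\big]\Big)^{1/2}.
\end{aligned}\tag{S2.2}
$$

The indicator appears because the $i$th function vanishes on the whole ball when $|r_i|>R\|X_i\|$.

### S2.1 The initial estimators

Write $e_j=\tilde\beta_j^{(0)}-\beta$ and $e_j'=\tilde\beta_j^{(1)}-\beta$. Expansions of the following kind are classical (He and Shao, 2000). We include a proof by the convexity method of Pollard (1991).

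**Lemma S1.** Let $R$ be any constant multiple of $\sqrt{s/n}$. Uniformly over $\|\Delta\|\le R$,

$$
\frac{L_{0,j}(\beta+\Delta)-L_{0,j}(\beta)}{nf_0}=\frac{\|\Delta\|^2}2-\xi_j^\top\Delta+o_p(1/n). \tag{S2.3}
$$

Moreover, $e_j=\bar e_j+o_p(n^{-1/2})$, $\hat\beta_{\mathrm T}-\beta=\Xi/3+o_p(n^{-1/2})$, and $\|e_j'\|=O_p(\sqrt{s/m})$.

*Proof.* We have $|\mathbb EK(\varepsilon,u)-f_0u^2/2|\le C|u|^3$. By (S2.2), the expected supremum of the absolute remainder in (S2.3) is at most

$$
CR^3+Cn^{-1}(nR^3s^{3/2})^{1/2}.
$$

This is $o(1/n)$ because $s^6=o(n)$.

For the smoothed loss, apply the same bound with errors $\varepsilon_i+b\vartheta_i$, and average over the $\vartheta_i$ using Jensen's inequality. The density at zero changes by $O(b)$, which contributes $O(bR^2)=o(1/n)$. Since $X$ is centered and independent of the errors, the change in the normalized score has mean square $O(sb/n)=o(1/n)$.

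In each case, the approximating quadratic has a minimizer of norm $O_p(\sqrt{s/n})$. It increases by $\eta^2/(2n)$ on the sphere of radius $\eta n^{-1/2}$ about that minimizer. For every $\eta>0$, convexity therefore places all true minimizers inside this sphere with probability tending to one. Apply this to two target folds, to all three, and, with $m$ in place of $n$, to one source fold. ∎

### S2.2 The weighted estimator

Put $q=\max_j\|\hat f_j-f\|_\infty$ and $T=2\sqrt{s+\log n_1}$. In Scenario I, set $q=0$ and $e_j'=0$.

We make two modifications, neither of which changes the estimator except on an event of vanishing probability.

- In Scenario I, replace $a_j(x)$ by $a_j(x)\mathbb 1\{\|x\|\le T\}$. Here $\mathbb P(\|X\|>T)\le n_1^{-4/3}$.
- In both scenarios, set $a_j=0$ unless $T\|e_j\|\le1$ and $\|\hat f_j-f\|_\infty\le1/s$.

Hard rules remain hard. On the support of the weight, the denominator of (2.2) is now evaluated in a fixed compact interval. There, for large $n_0$,

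$$
0\le\omega\le\frac{Ca_j(X)}A,\qquad
\Big|\frac{f(\varepsilon)}{\hat f_j(\varepsilon-X^\top e_j')}-1\Big|\le C(q+|X^\top e_j'|). \tag{S2.4}
$$

Let $\mathbb E_j$ denote expectation over source fold $j$, with all other data fixed. Summing over that fold, define

$$
S_j=\frac1{nf_0}\sum_i\omega_iX_i\psi(\varepsilon_i-X_i^\top e_j),\qquad
J_j=\kappa\,\mathbb E_j[a_j(X)XX^\top],
$$

$$
B_j=(I+J_j)^{-1},\qquad W_j=I-B_j,\qquad
\mu_j=B_j\mathbb E_jS_j,\qquad \zeta_j=B_jS_j-\mu_j.
$$

By (S2.4), $\mathbb E_j(\omega^2\mid X)\le Ca_j(X)^2/A$. Therefore

$$
\operatorname{Cov}_j(S_j)\preceq CJ_j/n,\qquad
\operatorname{Cov}_j(\zeta_j)\preceq CI/n. \tag{S2.5}
$$

**Lemma S2.** Let $D_j=B_j\xi_j+W_j\bar e_j+\zeta_j$. Then

$$
\hat\beta_j-\beta=D_j+\mu_j+o_p(n^{-1/2}).
$$

In Scenario I, $\mu_j=0$. In Scenario II, $\|\mu_j\|=O_p(\sqrt{s/m})+o_p(n^{-1/2})$.

*Proof.* Drop the index $j$, and write $\mathbb E$ for $\mathbb E_j$. Let $\gamma\le1$ be the largest eigenvalue of $B$. We use the norms

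$$
|h|^2=\gamma\,h^\top B^{-1}h\ge\|h\|^2,\qquad |x|_*^2=x^\top Bx/\gamma.
$$

**Step 1: a moment bound.** We have $\kappa\mathbb E[a|X|_*^2]=\operatorname{tr}(BJ)/\gamma\le s/\gamma$. We claim that

$$
\kappa\,\mathbb E\big[a|X|_*^2\|X\|\big]\le CsT/\gamma. \tag{S2.6}
$$

In Scenario I, this follows from the truncation.

In Scenario II, put $v=e-e'$ and write $X=Zv/\|v\|+X_\perp$. Then $Z$ and $X_\perp$ are independent, and $a=\alpha\mathbb 1\{|Z|\le M/\|v\|\}$. The eigenvalues of $J$ along $v$ and perpendicular to $v$ are

$$
\hat J_\parallel=\alpha\kappa\pi_2(M/\|v\|)\ \le\ \hat J_\perp=\alpha\kappa\pi_0(M/\|v\|).
$$

Thus $|X|_*^2$ is a nonnegative combination of $Z^2$ and $\|X_\perp\|^2$. For $k=0,2$, we have $\pi_{k+1}\le C\pi_k$ and $\mathbb E\|X_\perp\|^{k+1}\le C\sqrt s\,\mathbb E\|X_\perp\|^k$. These inequalities give (S2.6).

**Step 2: the mean of the source score.** In Scenario I, $\mathbb ES=0$ because $\int_{\mathcal A}\psi=0$. In Scenario II,

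$$
\mathbb ES=\kappa\,\mathbb E[aX\,\Phi(X^\top v,X^\top e')],\qquad
\Phi(z,w)=\int_{\mathcal A}\psi(u)\frac{f(u+z+w)}{\hat f(u+z)}du.
$$

For $|z|,|z'|\le M$,

$$
|\Phi(z,w)-\Phi(z,w')|\le CA|w-w'|,\qquad
|\Phi(z,w)-\Phi(z',w)|\le C(q+|w|)|z-z'|.
$$

The first inequality uses the bound on $f'$. For the second, write
$$
\Phi(z,w)=\int(\psi\mathbb 1_{\mathcal A})(u-z)\Big\{\frac{f(u+w)}{\hat f(u)}-1\Big\}du,
$$
and note that $\psi\mathbb 1_{\mathcal A}$ has total variation 2.

The law of $X$ and the rule $a$ are invariant under each of the reflections $X_\perp\mapsto-X_\perp$ and $Z\mapsto-Z$. Averaging over the first and the second reflection, respectively, yields

$$
\|(\mathbb ES)_\perp\|\le C\hat J_\perp A\|e'\|,\qquad
\|(\mathbb ES)_\parallel\|\le C\hat J_\parallel\{A\|e'\|+(q+\|e'\|)\|v\|\}.
$$

Since $\|v\|=O_p(\sqrt{s/n})$ and $q=o_p(1/s)$, the stated bound on $\|\mu\|$ follows. In addition,

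$$
|\mu|^2\le\|\mu_\parallel\|^2+C\kappa A^2\|e'\|^2=O_p(s/n).
$$

**Step 3: the source loss.** Let $R$ be a constant multiple of $\sqrt{s/n}$, and put $\eta_n=nR^3sT/A$. Assumption 1 gives $\eta_n\to0$. With $r=\varepsilon-X^\top e$, the function
$$
h\mapsto\{L_1(\beta+e+h)-L_1(\beta+e)\}/(nf_0)
$$
equals $-S^\top h+(nf_0)^{-1}\sum_i\omega_iK(r_i,X_i^\top h)$.

The integral $\int_{\mathcal A}K(r,u)\,dr$ equals $u^2/2$ for $u\in\mathcal A$, and lies in $[0,u^2/2]$ for every $u$. It therefore differs from $u^2/2$ by at most $C|u|^3/A$. By (S2.4) and (S2.6), uniformly over $|h|\le R$, the mean of the $K$ term differs from $h^\top Jh/2$ by at most

$$
C\kappa\,\mathbb E\Big[a(X^\top h)^2\Big(q+|X^\top e'|+\frac{|X^\top h|}A\Big)\Big]
=O_p\Big(\frac{qs+\eta_n}{\gamma n}\Big).
$$

By (S2.2), the expected supremum of its centered part is at most

$$
\frac{CR}n\Big(\frac{mR}{A^2}\,\mathbb E\big[a|X|_*^2\|X\|\big]\Big)^{1/2}
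\le\frac Cn\Big(\frac{\eta_n}\gamma\Big)^{1/2}.
$$

Both errors are $o_p\{1/(\gamma n)\}$.

**Step 4: minimization.** Combine Step 3 with (S2.3). Uniformly over $|\Delta-e|\le R$, the objective at $\beta+\Delta$, divided by $nf_0$, equals a term free of $\Delta$ plus

$$
\frac{|\Delta-\Delta^*|^2}{2\gamma}+o_p\Big(\frac1{\gamma n}\Big),\qquad
\Delta^*=e+B(\xi-e)+\mu+\zeta.
$$

We have $|B(\xi-e)|\le\|\xi-e\|$, and (S2.5) gives $\mathbb E|\zeta|^2\le Cs/n$. With Step 2, this shows that $|\Delta^*-e|=O_p(\sqrt{s/n})$. The convexity argument of Lemma S1, in the norm $|\cdot|$, gives $|\hat\beta_j-\beta-\Delta^*|=o_p(n^{-1/2})$. Finally, replace $e$ by $\bar e$ using Lemma S1. ∎

### S2.3 The average of the rotations

A lower bound for one rotation does not suffice, because the three errors might cancel. Projecting on the target score rules this out.

**Lemma S3.** Let $D=D_1+D_2+D_3$. There is a random variable $U$ with $\mathbb EU^2\le Cs/n^2$ such that

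$$
D^\top\Xi\ge\xi_1^\top B_1\xi_1+\bar e_1^\top W_1\bar e_1+U-O_p(1/n). \tag{S2.7}
$$

Moreover, $\liminf\mathbb P(\|D\|\ge cn^{-1/2})\ge c$.

*Proof.* Since $\Xi=\xi_j+2\bar e_j$,

$$
D_j^\top\Xi=\xi_j^\top B_j\xi_j+2\bar e_j^\top W_j\bar e_j-\xi_j^\top W_j\bar e_j+2\xi_j^\top\bar e_j+\zeta_j^\top\Xi.
$$

Let $u_j$ be the unit vector in the direction of $W_j\bar e_j$, or zero if that vector vanishes. It is independent of $\xi_j$. Since $W_j^2\preceq W_j$,

$$
\bar e_j^\top W_j\bar e_j-\xi_j^\top W_j\bar e_j\ge-(\xi_j^\top u_j)^2/4=-O_p(1/n).
$$

Sum over $j$ and discard the nonnegative terms for $j=2,3$. This proves (S2.7) with

$$
U=2\sum_{j<k}\xi_j^\top\xi_k+\sum_j\zeta_j^\top\Xi.
$$

The bound on $\mathbb EU^2$ follows from (S2.5).

Each $\zeta_j$ has mean zero given the target sample, so $\mathbb EU=0$. Conditioning on $(\xi_1,\xi_2)$ gives
$$
\mathbb E|U|\ge2\mathbb E|\xi_1^\top\xi_2|\ge c\sqrt s/n.
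$$
The Paley–Zygmund inequality, applied to the positive part of $U$, yields $\mathbb P(U\ge c\sqrt s/n)\ge c$. The last claim follows from (S2.7), since $s\to\infty$ and $\|\Xi\|\le C\sqrt{s/n}$ with probability tending to one. ∎

## S3 Proof of Theorem 2

Set $\delta=\kappa^{-1/3}$ for soft rules and $\delta=\kappa^{-2/7}$ for hard rules, so that $\delta\to0$. By Lemma S2, it suffices to show that $\|D\|^2\ge c(1+s\delta^2)/n$ with probability at least $c$.

Let $C_*\ge1$ be a large constant. When $s\delta^2\le C_*$, Lemma S3 gives the result. Assume from now on that $s\delta^2>C_*$. Then $\kappa\le s^{7/4}$ and $s\delta\ge\sqrt s$. Consider the event

$$
\mathcal G=\{\lambda_{\min}(W_1)\le\delta,\ \operatorname{tr}B_1\le\delta s\},
$$

which is determined by the target sample.

**Step 1: the case $\mathbb P(\mathcal G)\le1/2$.** If $\lambda_{\min}(W_1)>\delta$, then $\bar e_1^\top W_1\bar e_1\ge\delta\|\bar e_1\|^2$. If $\operatorname{tr}B_1>\delta s$, note that $\xi_1^\top B_1\xi_1$ has conditional mean $\sigma_1^2\operatorname{tr}B_1/n$ and conditional variance at most $2\sigma_1^4\operatorname{tr}B_1/n^2$.

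Hence, on $\mathcal G^c$ and outside an event of vanishing probability,

$$
\xi_1^\top B_1\xi_1+\bar e_1^\top W_1\bar e_1\ge c_3\delta s/n
$$

for a constant $c_3>0$. For large $C_*$, Chebyshev's inequality gives
$$
\mathbb P\{|U|>c_3\delta s/(2n)\}\le C/C_*\le1/8.
$$
By (S2.7), $\|D\|\ge c\delta\sqrt{s/n}$ with probability at least $3/8-o(1)$.

**Step 2: the source variance on $\mathcal G$.** Work in an eigenbasis of $J_1$, with eigenvalues $\nu_1\le\dots\le\nu_s$. Let $Z_1,\dots,Z_s$ be the coordinates of $X$, which are independent standard normal variables. Write $a=a_1(X)$ and $V_k=\kappa\mathbb E_1[a^2Z_k^2]$.

In Scenario I, the variable $\omega\psi(\varepsilon-X^\top e_1)$ has conditional mean zero and conditional variance at least $ca^2/A$ given $X$. Therefore

$$
\mathbb E_1\|\zeta_1\|^2\ge\frac cn\sum_{k=1}^s\frac{V_k}{(1+\nu_k)^2}. \tag{S3.1}
$$

On $\mathcal G$, we have $\nu_1\le2\delta$. Also, at least $s/2$ indices satisfy $\nu_k\ge1/(4\delta)$, and none of them is $k=1$.

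For $0<u\le\sqrt\delta$, put $b_k=\kappa\mathbb E_1[aZ_k^2\mathbb 1\{|Z_1|>u\}]$. Since $\kappa\le s^{7/4}$, the chi-square tail bound gives, for large $n_0$,

$$
\sum_kb_k\le\frac{2s\nu_1}{u^2}+\kappa\,\mathbb E\big[\|X\|^2\mathbb 1\{\|X\|^2>2s\}\big]\le\frac{5s\delta}{u^2}.
$$

Thus at least $3s/4$ indices have $b_k\le20\delta/u^2$. For $k\ne1$, we have $\mathbb E[Z_k^2\mathbb 1\{|Z_1|\le u\}]\le u$. By the Cauchy–Schwarz inequality, at least $s/4$ indices therefore satisfy

$$
\frac1{4\delta}\le\nu_k\le(\kappa uV_k)^{1/2}+\frac{20\delta}{u^2}. \tag{S3.2}
$$

We choose $u$ according to the type of rule.

- *Soft rules.* Take $u=13\delta$. The last term of (S3.2) is at most $\nu_k/2$, so $V_k\ge\nu_k^2/(52\kappa\delta)=\nu_k^2\delta^2/52$.
- *Hard rules.* Here $V_k=\nu_k$. Take $u=\delta^{3/2}$. Since $\kappa=\delta^{-7/2}$, inequality (S3.2) gives $\nu_k\le\kappa u+40\delta/u^2=41\delta^{-2}$.

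In both cases $\nu_k\ge1$, and so $V_k/(1+\nu_k)^2\ge c\delta^2$ for these indices. By (S3.1),

$$
\mathbb E_1\|\zeta_1\|^2\ge cs\delta^2/n\ge c/n\quad\text{on }\mathcal G. \tag{S3.3}
$$

**Step 3: the case $\mathbb P(\mathcal G)>1/2$.** Condition on a target sample in $\mathcal G$ and on source folds 2 and 3. In Scenario I, $D-\zeta_1$ is then fixed.

Let $\zeta_1'$ be a conditionally independent copy of $\zeta_1$. The difference $\zeta_1-\zeta_1'$ is a sum of independent centered vectors, each of norm at most $CT/(An)=o(n^{-1/2})$. Expanding its fourth moment and using (S3.3), we obtain

$$
\mathbb E\|\zeta_1-\zeta_1'\|^4\le C\big(\mathbb E\|\zeta_1-\zeta_1'\|^2\big)^2.
$$

By the Paley–Zygmund inequality, $\|\zeta_1-\zeta_1'\|\ge c\delta\sqrt{s/n}$ with conditional probability at least $c$. For any fixed vector $z$ and any $x>0$,

$$
\mathbb P(\|\zeta_1+z\|\ge x)\ge\tfrac12\,\mathbb P(\|\zeta_1-\zeta_1'\|\ge2x).
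$$

Take $z=D-\zeta_1$ and integrate over $\mathcal G$. ∎

## S4 Proofs of Theorem 3 and Corollary 2

### S4.1 Proof of Theorem 3

The lower bound follows from Lemmas S2 and S3, because $\mu_j=o_p(n^{-1/2})$ when $n_1/(sn_0)\to\infty$.

For the expansion, put $\epsilon_n=n^{-1/2}+\sqrt{s/m}$. Let $P_j$ be the projection onto $v_j=e_j-e_j'$, and let $P_j^\perp=I-P_j$.

**Step 1: the target terms.** By Lemma S1 and (S2.1), $M/\|v_j\|=t\{1+o_p(1)\}$. For $x\ge1$, we have $\pi_k(t)\le\pi_k(xt)\le x^{k+1}\pi_k(t)$. Hence $\hat J_\perp/J_\perp$ and $\hat J_\parallel/J_\parallel$ tend to one in probability in each rotation.

Independence gives $P_j\xi_j=O_p(n^{-1/2})$, and (S2.5) gives $P_j\zeta_j=O_p(n^{-1/2})$. Moreover, $\bar e_j=v_j+O_p(\epsilon_n)$ and $\sum_j\bar e_j=\Xi$. Lemma S2 now yields

$$
\hat\beta-\beta=\Big(\frac1{1+J_\perp}+\frac{J_\parallel}{1+J_\parallel}\Big)\frac\Xi3+\frac13\sum_jP_j^\perp\zeta_j+o_p\big(\sqrt{s\mathcal R/n}\big)+O_p(\epsilon_n). \tag{S4.1}
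$$

**Step 2: removing the estimated density.** Using the slab rule $a_j$ before the modifications of Section S2.2, define on source fold $j$

$$
c_i=\frac{a_j(X_i)\,g_\tau(\varepsilon_i)\,\psi(\varepsilon_i)}{nf_0f(\varepsilon_i)},\qquad
\zeta_j^\circ=\frac{\sum_ic_iP_j^\perp X_i}{1+J_\perp}.
$$

The values of $g_\tau\psi$ at $\varepsilon$ and at $\varepsilon-X^\top e_j$ differ only when $\varepsilon$ is within $|X^\top e_j|$ of one of its three jumps. By (S2.4), the conditional mean square of $\omega_i\psi(\varepsilon_i-X_i^\top e_j)-nf_0c_i$ given $X_i$ is thus at most

$$
\frac{Ca_j(X_i)^2}A\Big\{\frac{|X_i^\top e_j|}A+q^2+|X_i^\top e_j'|^2\Big\}.
$$

It follows that, with probability tending to one,

$$
\begin{aligned}
\mathbb E_j\Big\|P_j^\perp\Big(S_j-\mathbb E_jS_j-\sum_ic_iX_i\Big)\Big\|^2
&\le\frac{Cs\alpha\hat J_\perp}n\Big(\frac{\sqrt s\|e_j\|}A+q^2+s\|e_j'\|^2\Big)\\
&=o_p(s\alpha J_\perp/n).
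\end{aligned}
$$

Since $\sigma_A^2\asymp1$, we may replace $P_j^\perp\zeta_j$ by $\zeta_j^\circ$ in (S4.1).

**Step 3: the source terms.** Condition on all data outside source fold $j$, and on the pairs $(P_jX_i,\varepsilon_i)$ within it. Then

$$
\zeta_j^\circ\sim N\Big(0,\frac{\hat VP_j^\perp}{(1+J_\perp)^2}\Big),\qquad \hat V=\sum_ic_i^2.
$$

Direct calculation gives $\mathbb E_j\hat V=\alpha\sigma_A^2\hat J_\perp/n$ and $\operatorname{Var}_j(\hat V)\le C(An)^{-2}\mathbb E_j\hat V$. Since $A^2n\to\infty$, we have $\hat V-\mathbb E_j\hat V=o_p(\mathbb E_j\hat V+1/n)$. Hence

$$
\|\zeta_j^\circ\|^2=\frac sn\Big\{\frac{\alpha\sigma_A^2J_\perp}{(1+J_\perp)^2}+o_p(\mathcal R)\Big\}.
$$

The vector $\zeta_{j+1}^\circ$ uses only target data and source folds $j+1$ and $j+2$. It is therefore fixed under this conditioning, and so is $\Xi$. Consequently, the inner product of $\zeta_j^\circ$ with $\zeta_{j+1}^\circ$, and with the first term of (S4.1), is $O_p(\sqrt s\,\mathcal R/n)=o_p(s\mathcal R/n)$.

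The pairs $(j,j+1)$ cover all pairs of rotations. The squared norms of the leading terms in (S4.1) thus add, up to $o_p(s\mathcal R/n)$. By (S2.1), their sum is $\{1+o_p(1)\}s\mathcal R/n_0$, which proves the expansion.

The whole argument remains valid with $e_j'=0$ and $q=0$. ∎

### S4.2 Proof of Corollary 2

With $\theta=\min\{t,1\}$, we have $J_\perp\asymp\alpha\kappa\theta$ and $J_\parallel\asymp\alpha\kappa\theta^3$. If $J_\perp\le1$ or $J_\parallel\ge1$, then $\mathcal R\asymp1$. Otherwise, (3.2) gives

$$
\mathcal R\asymp\frac1{(\alpha\kappa\theta)^2}+\frac1{\kappa\theta}+(\alpha\kappa\theta^3)^2. \tag{S4.2}
$$

When $\alpha=1$, the last two terms have sum at least $\kappa^{-4/7}$, and $\theta\asymp\kappa^{-3/7}$ attains this order.

For general $\alpha$, the first and last terms have sum at least $2\theta^2$. Hence
$$
\mathcal R\gtrsim\theta^2+(\kappa\theta)^{-1}\gtrsim\kappa^{-2/3},
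$$
and $\alpha\asymp\theta\asymp\kappa^{-1/3}$ attains this order.

For fixed $A$, we have $\kappa\asymp n_1/n_0$, so $s/n_1=o(s\mathcal R/n_0)$. By Theorem 3, the squared error is $O_p\{(1+s\mathcal R)/n_0\}$.

To see that it is not of smaller order, pass to a subsequence along which $s\mathcal R$ either diverges or stays bounded. If it diverges, use the expansion in Theorem 3. If it stays bounded, then $\kappa\gtrsim s^{3/2}$, so $n_1/(sn_0)\to\infty$ and the lower bound in Theorem 3 applies. This proves the general statement, parts (ii) and (iii), and Table 1.

Finally, if $\alpha=1$ and $M$ is fixed, then $J_\perp$ and $J_\parallel$ both diverge. By (S4.1) and Steps 2 and 3 above, $\hat\beta-\beta=\Xi/3+o_p(\sqrt{s/n_0})$. Lemma S1 and (S2.1) give (i). ∎
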